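\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\aw}{\mathsf{w}}
\newcommand{\ac}{\mathsf{c}}
\newcommand{\ag}{\mathsf{g}}

\title{Logical Team Q-learning and team size:\\
A sharp divide between two agents and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the convergence of \textit{Logical Team Q-learning (LTQL)} depends
on the number of agents, and find a sharp divide between two and three.
Suppose that value iteration needs $L$ backups to bring its error down to the
action gap. The dynamic programming method behind LTQL, with mixing probability
$p$, then has worst-case expected running time $(1+o(1))L/\min\{p,1-p\}$ for two
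agents and $(1-p)^{-L+O(\ln L)}$ for three or more. When there are several
optimal policies, two agents can still recover one. Three can miscoordinate
forever, which contradicts the published convergence theorem as stated. The
divide extends to the learning algorithm. For two agents in deterministic
environments we obtain the exact worst-case limiting loss of tabular LTQL, and
it vanishes as the optimism weight grows. For three agents, a single
deterministic game with a unique optimal policy defeats every choice of that
weight.
\end{abstract}

\section{INTRODUCTION}

Q-learning owes its guarantees to the contraction of the Bellman operator. In
cooperative multi-agent reinforcement learning (MARL), that operator acts on a
table with one entry per joint action, so many methods keep one small table per
agent instead. Each agent then has its own estimate of future returns. Although
the reward is shared, the agents can disagree about which plan is best, and the
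contraction argument no longer applies.

LTQL, due to Cassano and Sayed \cite{cs}, is a method of this kind. It combines
two updates. The first evaluates an agent's actions against the greedy actions
of its teammates, which removes overestimates. The second raises an estimate
when some other behavior of the teammates does better, which escapes poor
equilibria. The guarantee in \cite{cs} concerns an operator $\B_p$ that chooses
between the two at random. Its proof waits for a long unbroken run of updates
of the second type, and the wait is exponential in the horizon. The bound does
not involve the number of agents. This leaves a basic question: can the first
update really undo the progress of the second, and how large must the team be
for this to happen?

We show that it takes exactly three agents. Neither $\B_p$ nor the learning
updates are modified. Our results are the following:
\begin{enumerate}
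\item[i)] With two agents, the values produced by $\B_p$ converge geometrically
from any initialization, and an optimal policy can be read off even if it is
not unique (Theorem \ref{th:two}).
\item[ii)] With three or more agents the exponential wait is real. We determine
the worst-case running time in both regimes, for fixed $p$ and for the best $p$
(Theorem \ref{th:time}). If optimal policies tie, three agents need not
converge at all (Proposition \ref{pr:ties}).
\item[iii)] For the learning algorithm, with its biased and unbiased tables, we
find the exact worst-case loss of two agents in deterministic environments
(Theorem \ref{th:rl2}). With three agents, no amount of optimism makes the loss
small (Theorem \ref{th:rl3}).
\end{enumerate}

\subsection{Relation to Prior Work}

The closest work is \cite{cs}, and we know of no later convergence analysis of
its operator or its learning algorithm. Our upper bound for three or more
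agents is essentially the argument of \cite{cs}, with the uniqueness assumption
that it needs. The two-agent guarantees and the lower bounds are our
contribution.

Purely optimistic updates go back to \textit{Distributed Q-learning (DistQ)}
\cite{lauer}, and were softened in \cite{matignon}. \textit{Best Possible
Q-learning} \cite{bql} maximizes the expected backup over the teammates'
actions. It is shown to converge at rate $\gamma$ from a pessimistic
initialization, for any team size. These methods never test whether the
teammates acted greedily, which is the step responsible for the divide studied
here. Suboptimal stable points of value factorization are analyzed in
\cite{tao}. For a different update in a one-shot game, \cite{li} finds an
optimism threshold that is finite for every team size. In contrast, the failure
in Theorem \ref{th:rl3} comes from bootstrapping and survives unlimited
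optimism.

Bertsekas \cite{bertsekas} proves that agent-by-agent value iteration reaches
an agent-by-agent optimal policy when distinct policies have distinct values.
There the agents update in turn and pass along one value function. Separate
value estimates destroy the common-payoff structure of the stage games, a
difficulty also met in fictitious play \cite{sayin}. Even for one agent,
interleaving evaluation and improvement can fail if states are updated
asynchronously \cite{wb}. Our dynamic programming examples are synchronous.

Three earlier ideas inform the two-agent proofs. In a static two-player game,
simultaneous best responses split into two alternating sequences. This is
folklore, related to the period-two theorem for threshold networks
\cite{goles}. Controlling a one-sided residual is standard for modified policy
iteration \cite{puterman,scherrer}, although our residual compares two
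different agents at two different times. Finally, periodic limits of value
iteration were interpreted as cyclic equilibria in \cite{zinkevich}.

\section{PROBLEM FORMULATION}

A team of $K$ agents acts in a finite, fully observed environment with a common
reward and discount factor $\gamma\in(0,1)$. We write $H=(1-\gamma)^{-1}$.
Action sets may depend on the state, $\bar a$ is a joint action, and $a^{-k}$
collects the actions of all agents except $k$. For a function $v$ on the
states, let
\begin{gather*}
Q_v(s,\bar a)=r(s,\bar a)+\gamma\,\Ex[v(s')\mid s,\bar a],\\
M^k_v(s,a)=\max_{a^{-k}}Q_v(s,a,a^{-k}),\qquad
\T v(s)=\max_{\bar a}Q_v(s,\bar a).
\end{gather*}
Norms are maximum norms and $x_+=\max\{x,0\}$. We repeatedly use
\begin{equation}\label{eq:basic}
Q_u-Q_v\le\gamma\|(u-v)_+\|.
\end{equation}
The optimal value is $v^\dagger=\T v^\dagger$, and the \textit{loss} of a team
policy $\pi$ is $\|v^\dagger-v^\pi\|$. An environment has \textit{gap} $\Delta$
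if each state has a unique optimal joint action and all other joint actions
satisfy $Q_{v^\dagger}(s,\bar a)\le v^\dagger(s)-\Delta$.

We assume that $r\ge0$, that $v^\dagger\le1$, and that the initial tables lie
in $[0,1]$. This can always be arranged by an affine change of rewards and
tables, which commutes with all updates below. In the examples, an action
\textit{ends} the game if it leads to an absorbing state with one joint action,
zero reward and zero initial tables. An example can be extended to a larger
team by adding agents that have a single action.

At time $t$, agent $k$ holds a table $q^k_t(s,a)$ with value
$v^k_t(s)=\max_aq^k_t(s,a)$. We track three quantities:
\[
e^-_t=\max_k\|(v^\dagger-v^k_t)_+\|,\quad
e^+_t=\max_k\|(q^k_t-M^k_{v^\dagger})_+\|,\quad
d_{t+1}=\max_{j\ne k}\|(v^k_t-v^j_{t+1})_+\|.
\]
The first two measure underestimation and overestimation. The third measures
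how far an agent falls below the \textit{previous} value of a teammate.

\section{DYNAMIC PROGRAMMING}

Let $G^k_t(s)$ be a nonempty set of maximizers of $q^k_t(s,\cdot)$, and let
$G^{-k}_t(s)$ be the product of these sets over the teammates of $k$. The
operators $\B_E$ and $\B_I$ of \cite{cs} update all agents and states at once:
\begin{align}
\text{$E$-step:}\qquad q^k_{t+1}(s,a)
 &=\max_{a^{-k}\in G^{-k}_t(s)}Q_{v^k_t}(s,a,a^{-k}),\\
\text{$I$-step:}\qquad q^k_{t+1}(s,a)
 &=\max\big\{q^k_t(s,a),\,M^k_{v^k_t}(s,a)\big\}.
\end{align}
Taking all maximizers gives the tie rule of \cite{cs}, and taking singletons
gives ordinary tie-breaking. Our results hold for every choice. The operator
$\B_p$ makes an $E$-step with probability $p$ and an $I$-step otherwise,
independently over time. Let $E_t$ and $I_t$ count the steps of each type among
the first $t$. The \textit{settling time} $\tau$ is the first time from which
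every greedy team policy is optimal forever.

We begin with facts that hold for any team size.

\begin{lemma}\label{le:basic}
For every sequence of steps, $e^-_t\le1$ and $e^+_t\le\gamma^{E_t}$. An
$I$-step gives $e^-_{t+1}\le\gamma e^-_t$. If the environment has gap $\Delta$
and $e^-_t+e^+_t<\Delta$, then $\tau\le t$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:basic}.
\end{proof}

Everything therefore depends on how much an $E$-step can increase $e^-_t$.

\subsection{Two Agents}

Whenever $K=2$, the letters $j$ and $k$ denote the two agents in either order.

\begin{lemma}\label{le:leap}
If $K=2$, every sequence of steps satisfies $d_{t+1}\le\gamma^{E_t}$ for all
$t\ge0$. If the initial tables are zero, then $d_{t+1}=0$.
\end{lemma}
\begin{proof}
We use induction on $t$. Fix $s$ and $a\in G^k_t(s)$. An $E$-step writes every
entry, and we say that an $I$-step writes the entries it strictly increases. If
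the entry $q^k_t(s,a)$ has never been written, then $E_t=0$ and
$v^k_t(s)-v^j_{t+1}(s)\le q^k_0(s,a)\le1$.

Otherwise, let $i\le t$ be the last step that wrote it. Then
$v^k_t(s)=Q_{v^k_{i-1}}(s,a,b)$ for some action $b$ of agent $j$. Steps
$i+1,\dots,t$ are $I$-steps, so $v^j_t\ge v^j_i$ and $E_t\le E_{i-1}+1$. Since
$a\in G^k_t(s)$, the joint action $(a,b)$ enters the update of agent $j$ at
step $t+1$, whichever type that step has. By \eqref{eq:basic},
\[
v^j_{t+1}(s)\ge Q_{v^j_t}(s,a,b)\ge Q_{v^j_i}(s,a,b)\ge v^k_t(s)-\gamma d_i.
\]
The induction hypothesis gives $\gamma d_i\le\gamma^{E_{i-1}+1}\le\gamma^{E_t}$.
With zero initial tables, the same induction gives the bound $0$ in both cases.
\end{proof}

The lemma has a simple interpretation. An agent values its greedy action highly
because it once saw a good reply to that action. A single teammate can supply
the reply, and so it inherits the agent's value one step later. The two agents
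leapfrog each other, even though neither value need be monotone. With three
agents, two teammates may have different plans in mind, and the third may have
no good reply to their combination.

The same relation produces a policy, without any uniqueness assumption.

\begin{proposition}\label{pr:policy}
Let $K=2$. Suppose that joint actions $\sigma^1(s),\sigma^2(s)$ satisfy
$Q_{v^j}(s,\sigma^j(s))\ge v^k(s)-d$ for all $s$ and $j\ne k$, with $d\ge0$.
Put $\widehat\pi(s)=\sigma^j(s)$, where $j$ is an agent with the smaller value
at $s$. Then $v^{\widehat\pi}\ge\max\{v^1,v^2\}-Hd$.
\end{proposition}
\begin{proof}
Let $u=\max\{v^1,v^2\}$. Then
$Q_u(s,\widehat\pi(s))\ge v^k(s)-d=u(s)-d$. Iterating the evaluation operator
of $\widehat\pi$ gives the claim.
\end{proof}

After a final $E$-step from time $N$, let $\sigma^j(s)$ be a joint action that
attains $v^j_{N+1}(s)$. Write $\widehat\pi_N$ for the policy of Proposition
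\ref{pr:policy} with $v^j=v^j_N$. At each state, the agent with the higher
estimate keeps a greedy action and the other agent replies to it.

\begin{theorem}\label{th:two}
Let $K=2$ and $W_N=\min_{0\le t\le N}(E_t+I_N-I_t)$. For every environment,
initialization and sequence of steps,
\[
e^+_N\le\gamma^{W_N},\qquad e^-_N\le(N+1)\gamma^{W_N},\qquad
\|v^\dagger-v^{\widehat\pi_N}\|\le(N+1+H)\gamma^{W_N}.
\]
With zero initial tables, the last two bounds improve to $\gamma^{I_N}$.
\end{theorem}
\begin{proof}
The first bound follows from Lemma \ref{le:basic} and $E_N\ge W_N$. An $I$-step
gives $e^-_{t+1}\le\gamma e^-_t$. By Lemma \ref{le:leap}, an $E$-step gives
$e^-_{t+1}\le e^-_t+d_{t+1}\le e^-_t+\gamma^{E_t}$. Hence
\[
e^-_N\le\gamma^{I_N}
+\sum_{\substack{0\le t<N\\ \text{step $t+1$ is an $E$-step}}}
\gamma^{E_t+I_N-I_t}\le(N+1)\gamma^{W_N}.
\]
Proposition \ref{pr:policy} applies with $d=d_{N+1}\le\gamma^{W_N}$ and gives
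the third bound. With zero initial tables, all the terms $d_{t+1}$ vanish.
\end{proof}

Under $\B_p$, the exponent $W_N$ grows linearly in $N$ (see
\eqref{eq:hoeffding} below). There are finitely many deterministic policies, so
almost surely $\widehat\pi_N$ is exactly optimal for all large $N$.

\subsection{Three or More Agents}

We now define the \textit{hub game}. It has one nonterminal state and three
agents, each of which can wait ($\aw$) or cash in ($\ac$). We call agent 1 the
\textit{hub} and the other two the \textit{leaves}. The parameters satisfy
$0<\beta<\gamma$, $0<\Delta<\gamma-\beta$ and $0<\xi<1-\gamma$.

\begin{center}
\begin{tabular}{lll}
Joint action & Reward & Transition\\\hline
$\aw\aw\aw$ & $1-\gamma$ & stay\\
$\ac\ac\ac$ & $\rho=1-\beta-\Delta$
  & stay with probability $\beta/\gamma$, otherwise end\\
hub matches exactly one leaf & $\xi$ & end\\
hub matches neither leaf & $0$ & end
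\end{tabular}
\end{center}

Waiting is optimal, its value is $1$, and the gap is $\Delta$. Call $z=1-v^k$
the \textit{error} of agent $k$ at the nonterminal state. This agent values
$\aw\aw\aw$ at $1-\gamma z$ and $\ac\ac\ac$ at $1-f(z)$, where
$f(z)=\Delta+\beta z$. Both numbers exceed $\xi$, and they are equal at
\[
z^*=\Delta/(\gamma-\beta).
\]
We say that the tables are \textit{split} if the hub's error lies in $(0,z^*)$
and the unique greedy joint action is $\aw\ac\ac$ or $\ac\aw\aw$. The greedy
policy of split tables has return zero. We also write
\[
R_n(p)=\sum_{i=1}^n(1-p)^{-i}=\frac{(1-p)^{-n}-1}{p}
\]
for the expected time needed to see $n$ consecutive $I$-steps.

\begin{lemma}\label{le:hub}
Let $n\ge1$ satisfy $\beta^n\ge z^*$. Start the hub game from any split tables
in which both leaves have error above $\gamma$. The tables remain split until
$n$ consecutive $I$-steps have been completed. In particular,
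$\Ex\tau\ge R_n(p)$.
\end{lemma}
\begin{proof}
We first describe the two steps.

(a) \textit{An $I$-step takes an error $z>0$ to $\min\{\gamma z,f(z)\}$. The
new greedy action is unique if $z\neq z^*$. It is $\aw$ if $z<z^*$ and $\ac$ if
$z>z^*$.} Indeed, the two fresh backups are $1-\gamma z$ and $1-f(z)$, while
all old entries are at most $1-z<1-\gamma z$.

(b) \textit{An $E$-step takes split tables to split tables and sets both leaf
errors to $1-\xi$.} Suppose that the leaves play $x$ and the hub plays
$y\ne x$. The hub obtains the value of $xxx$ for $x$, and $0$ for $y$. It
switches to $x$, and its error becomes $\gamma z$ or $f(z)$. Both lie in
$(0,z^*)$, since $f(z^*)=\gamma z^*$. Each leaf faces teammates who disagree.
It obtains $\xi$ for $y$ and $0$ for $x$, so it switches to $y$.

Since $1-\xi>\gamma$, every run of $I$-steps starts with leaf errors above
$\gamma>\beta$. By (a), an $I$-step leaves each of these errors at least
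$\beta$ times as large as before. Before the $i$th step of a run, with
$i\le n$, they therefore exceed $\beta^i\ge z^*$. That step produces the greedy
action $\aw\ac\ac$ and keeps the hub's error in $(0,z^*)$.
\end{proof}

Thus the hub knows that waiting is best and the leaves do not. Each $E$-step
charges the resulting disagreement to the leaves and erases what they have
learned. The asymmetry need not be present at the start.

\begin{proposition}\label{pr:zero}
If $\beta^n\ge z^*$ with $n\geq1$, one can give the hub a third action, keeping
the gap $\Delta$, so that $\Ex\tau\ge p^2(1-p)^2R_n(p)$ from zero initial
tables.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:zero}.
\end{proof}

Let $\tau_K(p,\Delta)$ be the supremum of $\Ex\tau$ over all initializations
and all $K$-agent environments with discount $\gamma$ and gap $\Delta$. Put
$L=\log_\gamma\Delta$. The next lemma says that both types of step are needed
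about $L$ times.

\begin{lemma}\label{le:both}
For $K\ge2$ and $\Delta\le1/2$,
$\;\tau_K(p,\Delta)\ge\max\{L/p,\ \log_\gamma(2\Delta)/(1-p)\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:both}.
\end{proof}

Together, these lemmas determine the running time of $\B_p$.

\begin{theorem}\label{th:time}
Fix $\gamma\in(0,1)$ and $K\ge3$, and let $\Delta\to0$. For each fixed
$p\in(0,1)$,
\begin{equation}\label{eq:fixed}
\tau_2(p,\Delta)=\frac{(1+o(1))L}{\min\{p,1-p\}},\qquad
\tau_K(p,\Delta)=(1-p)^{-L+O(\ln L)}.
\end{equation}
If $p$ may be tuned to $\Delta$, then
\begin{equation}\label{eq:tuned}
\inf_p\tau_2(p,\Delta)=(2+o(1))L,\qquad
\inf_p\tau_K(p,\Delta)=(1+o(1))\frac{L^2}{\ln L}.
\end{equation}
\end{theorem}
\begin{proof}
\textit{Two agents.} Let $m=\min\{p,1-p\}$ and $0<\eta<m/2$. Each quantity
$E_t+I_N-I_t$ is a sum of $N$ independent Bernoulli variables whose means are
at least $m$. Hoeffding's inequality and a union bound give
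\begin{equation}\label{eq:hoeffding}
\mathbb P\big(W_N<(m-\eta)N\big)\le(N+1)e^{-2\eta^2N}.
\end{equation}
For small $\Delta$, all $N\ge L/(m-2\eta)$ satisfy $(N+2)\gamma^{\eta N}<1$.
For these $N$, outside the event in \eqref{eq:hoeffding}, Theorem \ref{th:two}
gives
\[
e^-_N+e^+_N\le(N+2)\gamma^{(m-\eta)N}<\Delta,
\]
and so $\tau\le N$ by Lemma \ref{le:basic}. Summing the tail probabilities
yields $\Ex\tau\le L/(m-2\eta)+O_\eta(1)$. Since $\eta$ is arbitrary, this and
Lemma \ref{le:both} prove the first part of \eqref{eq:fixed}. Lemma
\ref{le:both} also gives $\tau_2\ge2L-O(1)$ uniformly in $p$. Taking $p=1/2$
then proves the first part of \eqref{eq:tuned}.

\textit{Three or more agents.} Let
$n_+=\lfloor\log_\gamma(\Delta/2)\rfloor+1=L+O(1)$. Wait for $n_+$ $E$-steps,
and then for $n_+$ consecutive $I$-steps. By Lemma \ref{le:basic}, both $e^+$
and $e^-$ are now below $\Delta/2$ and the team has settled.

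For the lower bound, take the hub game with $\beta=\gamma(1-1/L)$. Then
$z^*=\Delta L/\gamma$, and for small $\Delta$ Lemma \ref{le:hub} applies with
\[
n_-=\left\lfloor
\frac{L\ln(1/\gamma)-\ln(L/\gamma)}{\ln(1/\gamma)-\ln(1-1/L)}
\right\rfloor=L-O(\ln L).
\]
Combining this with Lemma \ref{le:both}, we have for every $p$
\begin{equation}\label{eq:sandwich}
\max\{L/p,\ R_{n_-}(p)\}\le\tau_K(p,\Delta)\le n_+/p+R_{n_+}(p).
\end{equation}
This proves the second part of \eqref{eq:fixed}.

Finally, choose $p$ so that $(1-p)^{-n_+}=L/\ln L$. Then $p\sim\ln L/L$, and
the right side of \eqref{eq:sandwich} is $(1+o(1))L^2/\ln L$. Conversely,
define $p_0$ by $(1-p_0)^{-n_-}=L+1$, so that $p_0\sim\ln L/L$ and
$R_{n_-}(p_0)=L/p_0$. Since $L/p$ decreases and $R_{n_-}(p)$ increases with
$p$, the left side of \eqref{eq:sandwich} is at least $L/p_0$ for all $p$.
\end{proof}

So far the optimal policy was unique. Theorem 1 of \cite{cs} makes no such
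assumption. It states that $\B_E\B_p^Nq^k$ is, with probability tending to one,
close to a table $q^{k,\star}$ satisfying
$\max_aq^{k,\star}(s,a)=v^\dagger(s)$. For three agents this is false.

\begin{proposition}\label{pr:ties}
For every $\gamma\in(0,1)$ there are a deterministic three-agent environment, a
state $s$ with $v^\dagger(s)=1$, and initial tables with the following
property. For every sequence of steps, the greedy policy is unique and has
return zero from $s$ at all times. After every $E$-step, $v^2_t(s)<1-\gamma$.
\end{proposition}
\begin{proof}
Modify the hub game so that $\aw\aw\aw$ leads to an absorbing state $s_\aw$ and
$\ac\ac\ac$ to an absorbing state $s_\ac$, each with one joint action. These
two moves and both new states pay $1-\gamma$. Initialize the values at
$(s_\aw,s_\ac)$ to $(\frac12,0)$ for the hub and $(0,\frac12)$ for the leaves.
Initialize the entries for $(\aw,\ac)$ at $s$ to $(\xi,0)$ for the hub and
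$(0,\xi)$ for the leaves.

At $s_\aw$ and $s_\ac$, both types of step multiply $1-v^k$ by $\gamma$. Hence
each agent's backups of $\aw\aw\aw$ and $\ac\ac\ac$ increase with time and
exceed $\xi$. The hub always ranks $\aw\aw\aw$ strictly higher, and the leaves
always rank $\ac\ac\ac$ strictly higher. Every $I$-step therefore produces the
greedy action $\aw\ac\ac$. As in part (b) of the proof of Lemma \ref{le:hub},
an $E$-step exchanges $\aw\ac\ac$ and $\ac\aw\aw$ and sets the leaves' values
at $s$ to $\xi$.
\end{proof}

The proof in \cite{cs} infers from accurate tables that the teammates' greedy
actions belong to a common optimal joint action. That is the step which fails
here.

Lemma \ref{le:leap} also settles the endpoint $p=1$ for two agents, which is
simultaneous best-response value iteration with separate value functions.

\begin{proposition}\label{pr:cycle}
Let $K=2$ and let all steps be $E$-steps. From any initialization, the
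sequences $v^1_0,v^2_1,v^1_2,\dots$ and $v^2_0,v^1_1,v^2_2,\dots$ converge.
Their limits are the two value functions of a Nash equilibrium that alternates
between two deterministic team policies, possibly equal.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:cycle}.
\end{proof}

\section{REINFORCEMENT LEARNING}

We turn to the learning algorithm, Algorithm 1 of \cite{cs}, with a tabular
representation.\footnote{The listing in \cite{cs} omits the discount factor and
differs from the accompanying text in some details. We follow the text: all
targets bootstrap from the unbiased table, and the frozen biased tables only
determine the teammates' greedy actions.} Agent $k$ keeps an unbiased table
$q^k_U$ and a biased table $q^k_B$. At the start of round $t$ it freezes the
value $v^k_t=\max_aq^k_{U,t}(\cdot,a)$ and a greedy policy $\pi^k_t$ of
$q^k_{B,t}$. For each sampled transition it forms the target
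$y=r+\gamma v^k_t(s')$ and updates the entry $(s,a^k)$ as follows:
\begin{itemize}
\item If $a^{-k}=\pi^{-k}_t(s)$, both tables move toward $y$ with step-size
$\mu$.
\item Otherwise, if $y>q^k_B(s,a^k)$, the biased table moves toward $y$ with
step-size $\alpha\mu$.
\end{itemize}
We call $\alpha\ge0$ the \textit{optimism weight}. In this section environments
are deterministic, so that optimism cannot mistake noise for good teamwork. In
each round, pairs $(s,\bar a)$ are sampled with positive probabilities, and the
probabilities of two joint actions at the same state have ratio at most
$\kappa\ge1$.

Fix $k$, $s$ and $a$. For an action $b$ of the teammates, let
$y_b=Q_{v^k_t}(s,a,b)$ and let $\nu_b$ be the sampling probability of
$(s,a,b)$. Put $b_0=\pi^{-k}_t(s)$. The round performs stochastic gradient
descent on two strongly convex losses. Their minimizers $U=U^k_{t+1}(s,a)$ and
$B=B^k_{t+1}(s,a)$ are determined by
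\begin{equation}\label{eq:fit}
U=y_{b_0},\qquad
\nu_{b_0}(B-y_{b_0})=\alpha\sum_{b\ne b_0}\nu_b\,(y_b-B)_+.
\end{equation}
We call the round \textit{$\varepsilon$-accurate} if it returns nonnegative
tables within $\varepsilon$ of these minimizers, and \textit{exact} if
$\varepsilon=0$. Put $\lambda=\alpha/(\alpha+\kappa)$.

\begin{lemma}\label{le:fit}
$\max\{U^k_{t+1},\ \lambda M^k_{v^k_t}\}\le B^k_{t+1}\le M^k_{v^k_t}$.
\end{lemma}
\begin{proof}
Let $M=\max_by_b$. The right side of the second equation in \eqref{eq:fit} is
nonnegative and vanishes for $B\ge M$, so $U\le B\le M$. If $M=U$ we are done.
Otherwise $M=y_b$ for some $b\ne b_0$. Since $y_{b_0}\ge0$, we get
$\nu_{b_0}B\ge\alpha\nu_b(M-B)$, and hence $\kappa B\ge\alpha(M-B)$.
\end{proof}

For two agents, let $\sigma^j(s)$ combine $\pi^k_t(s)$ with a greedy action of
$q^j_{U,t+1}$. Let $\widehat\pi_t$ be the policy of Proposition \ref{pr:policy}
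with $v^j=v^j_t$.

\begin{theorem}\label{th:rl2}
Let $K=2$, let all rounds be $\varepsilon$-accurate, and put
\[
\ell=\frac{\kappa}{\kappa+\alpha(1-\gamma)},\qquad
\delta_t=3H\gamma^{\lfloor t/2\rfloor}+9H^2\varepsilon.
\]
From any initialization, $\widehat\pi_t$ has loss at most $\ell+\delta_t$. If
the environment has gap $\Delta>\ell+\delta_t$ and $t\geq1$, the greedy team
policies of $q_{U,t}$ and of $q_{B,t}$ are optimal. Neither statement holds
with a smaller constant in place of $\ell$.
\end{theorem}
\begin{proof}
Fix $s$ and let $a=\pi^k_{t+1}(s)$. By Lemma \ref{le:fit} and the accuracy of
the round,
\[
M^k_{v^k_t}(s,a)\ge B^k_{t+1}(s,a)
\ge\max_{a'}B^k_{t+1}(s,a')-2\varepsilon
\ge\max\{v^k_{t+1}(s),\ \lambda\T v^k_t(s)\}-3\varepsilon.
\]
In the next round agent $j$ evaluates all of its replies to $a$. As there is no
third agent, this gives $v^j_{t+2}(s)\ge M^k_{v^j_{t+1}}(s,a)-\varepsilon$.
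Using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:leap2}
v^j_{t+2}\ge\max\{v^k_{t+1},\ \lambda\T v^k_t\}-\gamma d_{t+1}-4\varepsilon.
\end{equation}
The first term of the maximum gives $d_{t+2}\le\gamma d_{t+1}+4\varepsilon$.
Since $d_1\le1$, it follows that $d_{t+1}\le\gamma^t+4H\varepsilon$. The second
term, together with $v^\dagger\le1$, now gives
\[
e^-_{t+2}\le1-\lambda+\lambda\gamma e^-_t+\gamma^{t+1}+4H\varepsilon.
\]
Because $\ell=1-\lambda+\lambda\gamma\ell$, this implies
$(e^-_{t+2}-\ell)_+\le\gamma(e^-_t-\ell)_++\gamma^{t+1}+4H\varepsilon$.
Iterating from $e^-_0,e^-_1\le1$ yields
\begin{equation}\label{eq:under}
e^-_t\le\ell+(1+H)\gamma^{\lfloor t/2\rfloor}+4H^2\varepsilon.
\end{equation}
We have $Q_{v^j_t}(s,\sigma^j(s))\ge v^j_{t+1}(s)-\varepsilon$, so Proposition
\ref{pr:policy} applies with $d=d_{t+1}+\varepsilon$. The loss of
$\widehat\pi_t$ is thus at most
$e^-_t+H(d_{t+1}+\varepsilon)\le\ell+\delta_t$.

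By Lemma \ref{le:fit} and induction, both tables of agent $k$ at time $t$ are
at most $M^k_{v^\dagger}+\gamma^t+H\varepsilon$. For $t\geq1$, the largest
entry of either table at $s$ is at least $v^\dagger(s)-e^-_t-2\varepsilon$. By
\eqref{eq:under}, the two deviations sum to at most $\ell+\delta_t$. If this is
below $\Delta$, only the agent's component of the optimal joint action can be
greedy.

For sharpness we use the \textit{unanimity game}, which has one nonterminal
state. If all agents play $\aw$, they receive $1-\gamma$ and stay. If all play
$\ac$, they receive $\rho\in(0,1)$ and the game ends. Any other joint action
ends the game with no reward. The optimal value is $1$ and the gap is $1-\rho$.
Take two agents, and sample $\aw\aw$ with weight $1$ and the other joint
actions with weight $\kappa$. Initialize all tables to $(0,\rho)$ on
$(\aw,\ac)$. An exact round gives
\[
U=(0,\rho),\qquad B=\big(\lambda(1-\gamma+\gamma\rho),\ \rho\big).
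\]
The first entry of $B$ is below $\rho$ precisely when $1-\rho<\ell$. In that
case both agents play $\ac$ forever. The loss and the gap both equal $1-\rho$,
which can be arbitrarily close to $\ell$.
\end{proof}

For two agents, the threshold for solving every deterministic environment with
gap $\Delta$ is therefore exactly $\alpha=\kappa H(1-\Delta)/\Delta$. For three
agents there is no threshold.

\begin{theorem}\label{th:rl3}
Let $K\ge3$ and $\max\{\sqrt{1-\gamma},\,1-\gamma^2\}<\rho<1$. Run LTQL on the
unanimity game with uniform sampling, exact rounds and zero initial tables.
Break ties by a fixed order, in which agent 1 lists $\aw$ first and the other
agents list $\ac$ first. For every $\alpha\ge0$ and every $t\ge5$, the greedy
team policies of $q_{U,t}$ and of $q_{B,t}$ have return at most $\rho$, whereas
the optimal return is $1$.
\end{theorem}
\begin{proof}
Let $g(v)=1-\gamma+\gamma v$. An agent with value $v$ assigns the targets
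$Y(\aw)=g(v)$ and $Y(\ac)=\rho$ to the two unanimous actions. By
\eqref{eq:fit}, with $\lambda=\alpha/(1+\alpha)$,
\[
\big(U(a),B(a)\big)=
\begin{cases}
\big(Y(a),\,Y(a)\big)&\text{if $\pi_t$ prescribes $a$ to all its teammates},\\
\big(0,\,\lambda Y(a)\big)&\text{otherwise}.
\end{cases}
\]
Agents $2,\dots,K$ evolve identically, so we write $(x;y)$ for $x$ at agent 1
and $y$ at each of the others. Under the policy $(\aw;\ac)$, each of these
other agents faces teammates who disagree, because $K\ge3$.

We start from $v_0=(0;0)$ and $\pi_0=(\aw;\ac)$. As $g(0)<\rho$, we get
$v_1=(\rho;0)$ and $\pi_1=(\ac;\ac)$. If $\lambda g(\rho)<\rho$, then
$v_t=(\rho;\rho)$ and $\pi_t=(\ac;\ac)$ for all $t\ge2$, and both greedy
policies have return $\rho$.

Suppose instead that $\lambda g(\rho)\ge\rho$, which implies $\lambda>\rho$.
The rounds are then:
\[
\begin{array}{c|cccccc}
t&1&2&3&4&5&6\\\hline
v_t&(\rho;0)&(\rho;\rho)&(\rho;0)&(g(\rho);1-\gamma)&(\rho;0)&(\rho;0)\\
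\pi_t&(\ac;\ac)&(\aw;\ac)&(\aw;\aw)&(\aw;\ac)&(\aw;\ac)&(\aw;\ac)
\end{array}
\]
The values follow from the formula for $U$. Agent 1 selects $\aw$ from $t=2$
on, since its value is at least $\rho$ and so
$B(\aw)\ge\lambda g(\rho)\ge\rho\ge B(\ac)$. For the other agents, the
comparisons of $B(\aw)$ with $B(\ac)$ that determine $\pi_2,\dots,\pi_6$ are,
in order,
\begin{gather*}
\lambda(1-\gamma)<\rho,\qquad \lambda g(\rho)>\lambda\rho,\qquad
1-\gamma<\rho^2<\lambda\rho,\\
\lambda(1-\gamma^2)<\lambda\rho,\qquad \lambda(1-\gamma)<\lambda\rho.
\end{gather*}
Columns 5 and 6 agree, so $(v_t,\pi_t)$ is constant from $t=5$. The greedy
policy of $q_B$ has return zero. The greedy action of $q^1_U$ is $\ac$, so the
greedy policy of $q_U$ has return at most $\rho$.
\end{proof}

For small $\alpha$ the team is caught in an ordinary suboptimal equilibrium.
For large $\alpha$ it is caught in a different way. Agent 1 correctly proposes
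to wait. This drives the other agents' unbiased values to zero, and with those
values waiting looks bad to them even under full optimism.

Note that the game is deterministic and that DistQ solves it. The failure is
caused by bootstrapping from the unbiased table, which LTQL introduces to
handle noise. The same traps hold the online algorithm, which has no frozen
targets and no exact rounds.

\begin{proposition}\label{pr:online}
In the setting of Theorem \ref{th:rl3}, let $\alpha>0$ and
$\lambda g(\rho)\ne\rho$. Start the online tabular algorithm (Algorithm 3 of
\cite{cs}) from the limiting tables of that theorem. Use independent uniform
samples and deterministic step-sizes $0\le\mu_i\le1/(1+\alpha)$. With
probability at least $1-C\sum_i\mu_i^2$, the greedy policies never change. Here
$C$ depends only on $K$, $\alpha$, $\gamma$ and $\rho$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:online}.
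\end{proof}

\section{EXAMPLES}

The divide is already large at $\gamma=0.99$, the discount factor with which
LTQL is run in the four-agent experiment of \cite{cs}. The numbers below follow
from the preceding results and involve no simulation.

\subsection{Hub Game}
Take $p=1/2$ and $\Delta=10^{-3}$, which is one tenth of the reward for
waiting. With $\beta=0.985$ we have $z^*=0.2$, and Lemma \ref{le:hub} applies
with $n=106$. Three agents need more than $2^{106}$ steps in expectation. By
Theorem \ref{th:two} and Lemma \ref{le:basic}, any two-agent environment with
the same gap has settled by step $4000$ if $W_{4000}\ge1513$. By
\eqref{eq:hoeffding}, this fails with probability below $10^{-40}$.

\subsection{Unanimity Game}
Take $\rho=0.11$, uniform sampling and exact rounds. By Theorem \ref{th:rl2},
two agents reach the optimal return $1$ from every initialization once
$\alpha\ge13$. Three agents started as in Theorem \ref{th:rl3} end with a
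return of at most $0.11$ for every $\alpha$.

\section{CONCLUDING REMARKS}

The convergence of LTQL changes qualitatively when a third agent joins the
team. With two agents, each inherits the other's previous value up to a
vanishing error, so evaluation preserves what optimism has gained. With three,
evaluation can erase those gains indefinitely. Our analysis is tabular and
assumes full observability. The two-agent learning guarantee also uses
deterministic environments and frozen targets. Whether it holds for the online
algorithm remains open.

\begin{thebibliography}{99}
\bibitem{bertsekas} D.~Bertsekas. Multiagent value iteration algorithms in
dynamic programming and reinforcement learning. \textit{Results in Control and
Optimization}, 1:100003, 2020.
\bibitem{cs} L.~Cassano and A.~H. Sayed. Logical Team Q-learning: An approach
towards factored policies in cooperative MARL. \textit{AISTATS}, 2021.
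arXiv:2006.03553.
\bibitem{goles} E.~Goles and J.~Olivos. Periodic behaviour of generalized
threshold functions. \textit{Discrete Mathematics}, 30, 1980.
\bibitem{bql} J.~Jiang and Z.~Lu. Best possible Q-learning. arXiv:2302.01188,
2023.
\bibitem{lauer} M.~Lauer and M.~Riedmiller. An algorithm for distributed
reinforcement learning in cooperative multi-agent systems. \textit{ICML}, 2000.
\bibitem{li} Z.~Li. A unified perspective on cooperative multi-agent
reinforcement learning. arXiv:2612.35016, 2026.
\bibitem{matignon} L.~Matignon, G.~J. Laurent and N.~Le Fort-Piat. Hysteretic
Q-learning: An algorithm for decentralized reinforcement learning in
cooperative multi-agent teams. \textit{IROS}, 2007.
\bibitem{puterman} M.~L. Puterman and M.~C. Shin. Modified policy iteration
algorithms for discounted Markov decision problems. \textit{Management
Science}, 24, 1978.
\bibitem{sayin} M.~O. Sayin, K.~Zhang and A.~Ozdaglar. Fictitious play in
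Markov games with single controller. arXiv:2205.11389, 2022.
\bibitem{scherrer} B.~Scherrer, M.~Ghavamzadeh, V.~Gabillon, B.~Lesner and
M.~Geist. Approximate modified policy iteration and its application to the game
of Tetris. \textit{JMLR}, 16, 2015.
\bibitem{tao} L.~Tao, Y.~Wang, H.~Jing, J.~Fu, M.~Kang, S.~Chen and N.~Zheng.
Breakthrough the suboptimal stable point in value-factorization-based
multi-agent reinforcement learning. arXiv:2604.05297, 2026.
\bibitem{wb} R.~J. Williams and L.~C. Baird. Analysis of some incremental
variants of policy iteration: First steps toward understanding actor-critic
learning systems. Technical report, Northeastern University, 1993.
\bibitem{zinkevich} M.~Zinkevich, A.~Greenwald and M.~L. Littman. Cyclic
equilibria in Markov games. \textit{NIPS}, 2005.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{le:basic}}\label{ap:basic}
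The tables stay nonnegative, so $e^-_t\le1$. Since $v^k_t\le v^\dagger+e^+_t$,
every fresh backup is at most $M^k_{v^\dagger}+\gamma e^+_t$. Thus an $E$-step
gives $e^+_{t+1}\le\gamma e^+_t$ and an $I$-step gives $e^+_{t+1}\le e^+_t$.
Together with $e^+_0\le1$, this proves $e^+_t\le\gamma^{E_t}$. After an
$I$-step, $v^k_{t+1}\ge\T v^k_t\ge v^\dagger-\gamma e^-_t$.

Suppose that $e^-_t+e^+_t<\Delta$. An action that is not part of the optimal
joint action at $s$ has an entry of at most
$v^\dagger(s)-\Delta+e^+_t<v^k_t(s)$, so it is not greedy. The greedy policy is
therefore the optimal policy $\pi^\dagger$. Either type of step now gives
\[
v^k_{t+1}(s)\ge Q_{v^k_t}(s,\pi^\dagger(s))\ge v^\dagger(s)-\gamma e^-_t.
\]
Hence $e^-_{t+1}+e^+_{t+1}<\Delta$, and the condition persists. \qed

\subsection{Proof of Proposition \ref{pr:zero}}\label{ap:zero}
Give the hub an action $\ag$ that ends the game. The reward is $\rho'$ for
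$\ag\ac\ac$ and zero for the other joint actions containing $\ag$. Choose
$\rho'\in(\rho,\rho+\beta\xi)$ so that $z_0=1-\rho'>z^*$ and no iterate of $f$
from $z_0$ equals $z^*$. This is possible because
$1-\rho=\beta+\Delta>z^*$, and the last condition excludes only countably many
values. Since $z^*>\Delta$, the gap is still $\Delta$.

An agent whose value is at least $\xi$ ranks $\ag\ac\ac$ strictly below
$\ac\ac\ac$. Facts (a) and (b) in the proof of Lemma \ref{le:hub} therefore
remain valid while all values are at least $\xi$, and both steps described
there preserve this property.

Suppose that the first two steps are $I$ and then $E$. After the first, all
values equal $\rho'$ and the greedy action is $\ag\ac\ac$. After the second,
the greedy action is $\ac\ac\ac$, the leaves have error $z_0$, and the hub has
error $f(z_0)$. While all errors exceed $z^*$, both types of step keep the
greedy action $\ac\ac\ac$ and apply $f$ to every error.

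The iterates of $f$ decrease to $\Delta/(1-\beta)<z^*$, and the hub is one
iterate ahead. Hence there is a deterministic time at which the hub's error is
below $z^*$ and the leaves' errors are above it. Suppose that the next two
steps are again $I$ and then $E$. By (a) and (b), the tables are now split with
leaf errors $1-\xi$. The four prescribed steps have probability $p^2(1-p)^2$,
and the proof of Lemma \ref{le:hub} applies from then on. \qed

\subsection{Proof of Lemma \ref{le:both}}\label{ap:both}
For the first bound, only agent 1 has a choice. Its first action pays $\Delta$
and ends the game. Its second pays nothing and leads to an absorbing state $x$
with zero reward. Initialize the table at $x$ and the entry of the second
action to $1$, and all other entries to $0$. At time $t$ these two entries
equal $\gamma^{E_t}$, while the entry of the first action is at most $\Delta$.
The wrong action is greedy as long as $E_t<L$, so $\Ex\tau\ge L/p$.

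For the second bound, take two agents and states $1,\dots,n$, where
$n=1+\lfloor\log_\gamma(2\Delta)\rfloor$. The joint action $\aw\aw$ moves from
$i>1$ to $i-1$ with no reward, and at state $1$ it pays $1$ and ends the game.
At every state, $\ac\ac$ pays $\Delta$ and ends the game, and a mismatch ends
it with no reward. Since $v^\dagger(i)=\gamma^{i-1}\ge2\Delta$, the environment
has gap $\Delta$. Initialize the entries for $(\aw,\ac)$ to $(0,\Delta)$.

We claim that at every state $i>I_t$, both agents have value $\Delta$ and the
unique greedy action $\ac$. An $E$-step sets the entries at such a state to
$(0,\Delta)$. In an $I$-step, the fresh backup of $\aw$ at a state $i>I_t+1$ is
$\gamma\Delta<\Delta$, and that of $\ac$ is $\Delta$. The claim follows by
induction. Settling thus requires $n$ $I$-steps, and $\Ex\tau\ge n/(1-p)$. \qed

\subsection{Proof of Proposition \ref{pr:cycle}}\label{ap:cycle}
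Both sequences are bounded. By Lemma \ref{le:leap}, their decreases at each
state are summable, so they converge to limits $u$ and $u'$, respectively.

Fix $s$. For odd $t$, choose $a\in G^1_{t+1}(s)$ and $b\in G^2_t(s)$ with
$v^1_{t+1}(s)=Q_{v^1_t}(s,a,b)$. For all $a'$ and $b'$,
\[
Q_{v^1_t}(s,a',b)\le v^1_{t+1}(s),\qquad
Q_{v^2_{t+1}}(s,a,b')\le v^2_{t+2}(s).
\]
Along odd $t$, the functions $v^1_t$ and $v^2_{t+1}$ tend to $u'$, while
$v^1_{t+1}$ and $v^2_{t+2}$ tend to $u$. Let $\sigma(s)$ be a pair $(a,b)$ that
occurs infinitely often. In the limit, $u(s)=Q_{u'}(s,\sigma(s))$, and no
unilateral change of $\sigma(s)$ increases this quantity. Even times give a
policy $\sigma'$ with the roles of $u$ and $u'$ exchanged.

Alternating $\sigma$ and $\sigma'$ therefore has values $u$ and $u'$. These
values satisfy each agent's Bellman optimality equation on the state space
augmented by the parity of time, with the other agent's policy held fixed.
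Hence the alternation is a Nash equilibrium. \qed

\subsection{Proof of Proposition \ref{pr:online}}\label{ap:online}
Stop the process when the greedy policy of $q_B$ first changes. Until then this
policy is $(\ac;\ac)$ or $(\aw;\ac)$, so no agent has teammates who all wait.
Every target for $q_U$ equals the current entry, which is $0$ or $\rho$. Thus
$q_U$, and with it all targets, stay constant. An entry $q_B(a)$ for which all
teammates play $a$ equals $\rho$ and also stays constant.

Any other entry $x=q_B(a)$ starts at $\lambda Y(a)$. At step $i$ it moves to
$x-\mu_ix$ with probability $2^{-K}$, moves to $x+\alpha\mu_i(Y(a)-x)$ with
probability $2^{-K}$, and otherwise stays put. It remains in $[0,Y(a)]$. Its
increment has magnitude at most $(1+\alpha)\mu_i$ and conditional mean
$-2^{-K}(1+\alpha)\mu_i(x-\lambda Y(a))$.

Let $D_i$ be the sum of $(x-\lambda Y(a))^2$ over these entries, of which there
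are at most $2K$. Then
\[
D_i+2K(1+\alpha)^2\sum_{m\ge i}\mu_m^2,
\]
stopped as above, is a nonnegative supermartingale, and $D_0=0$. The
assumptions make each agent's two initial entries of $q_B$ distinct. A change
of greedy action therefore requires $D_i\ge c$ for some
$c=c(\alpha,\gamma,\rho)>0$. The maximal inequality for nonnegative
supermartingales gives the claim with $C=2K(1+\alpha)^2/c$. \qed

\end{document}
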